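# Multifaceted Influence without Submodularity: Parameterized Approximation Schemes on Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a multifaceted campaign, several pieces spread independently, and each user adopts with a probability that depends on the pieces received. Assigning the pieces to $k$ promoters is a non-submodular problem that is NP-hard to approximate within any constant factor. We show that on *undirected* networks, where each piece crosses each edge with the same probability in both directions, it admits a randomized approximation scheme parameterized by $k$.**

**If each piece has one promoter, we find a plan within an additive $\varepsilon\Lambda$ of the optimum in time $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$, for arbitrary user-specific adoption rules. Here $N$ is the input size and $\Lambda$ is the largest expected reach of a single promoter. If pieces may have several promoters and the rules are monotone, the same error holds against the optimum at transmission rates reduced by a factor $1-\delta$. The time is then $(1/\delta)^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$ for each split of the budget among the pieces. For each fixed logistic adoption curve, these guarantees become $(1-\varepsilon)$ ratios. Under standard assumptions, such ratios are impossible on directed networks, in time polynomial in $k$, or in time independent of the curve.**

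## I. Introduction

A campaign rarely persuades with one message. A voter may need to hear a candidate's position on several issues, and a viewer may need several videos before subscribing. Li, Fan, Ovchinnikov and Karras [1] formalized this as the *Optimal Influential Pieces Assignment* ($\mathcal{OIPA}$) problem. Each of $\ell$ pieces spreads by its own independent cascade, and adoption is a logistic function of the number of pieces received. The campaign may make $k$ assignments of pieces to promoters.

They proved that $\mathcal{OIPA}$ is NP-hard to approximate within any constant factor. They then proposed a branch-and-bound search for a $(1-1/e)$-approximation, relying on the structure of real networks to keep the search short. Which property of a network provably avoids a search over $n^{\Omega(k)}$ plans?

We show that *reciprocity* is such a property. The model of [1] has both bidirectional friend links and one-way follower links. With one-way links, beating $1-1/e$ requires essentially exhaustive search under Gap-ETH, even for one piece. When all links are symmetric, the superpolynomial part of the running time can be made independent of the network. We assume nothing about degrees, expansion or topics.

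Symmetry does not restore submodularity: with two pieces, the undirected problem still contains Densest $k$-Subgraph. Our algorithm rests on two other facts. First, the promoters who address a given audience fall into few classes, and a random member of a class is nearly as good as any particular member, in every plan. Second, promoters whose pieces reinforce one another can be located from one another by simulating cascades.

Our contributions are as follows.

- For plans with one promoter per piece, we achieve additive error $\varepsilon\Lambda$ on every undirected network in time $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$. The adoption rules may differ between users and need not be monotone (Theorem 2(a)).
- For any prescribed split of the budget and monotone rules, we achieve the same error against the optimum at rates reduced by a factor $1-\delta$. The slack can be as small as $n^{-1/\mathrm{poly}(k/\varepsilon)}$ within the same time bound (Theorem 2(b)).
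- For a fixed logistic curve, both guarantees become $(1-\varepsilon)$ ratios. On every undirected network, the slack disappears at all but a small fraction of the global rate scalings (Corollary 1).
- We show that symmetry, the parameter $k$, and the dependence on the curve are each necessary (Theorem 1).

We do not remove the slack in the worst case when a piece has several promoters. The polynomials in the exponents have high degree, so our results concern complexity and are not yet practical algorithms.

Section II reviews related work, and Section III gives the model. Section IV analyzes the objective and proves the lower bounds. Section V presents the algorithm, and Section VI concludes.

## II. Related Work

**Classical IM:** Influence Maximization (IM) with one message is submodular, so greedy selection achieves $1-1/e$ [2]. On undirected networks, Khanna and Lucier [3] raised the greedy ratio by a small constant, and Schoenebeck and Tao [4] proved APX-hardness. The greedy guarantees do not extend to complementary pieces.

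**IM with several messages:** Objectives that reward exposure to several cascades appear in [1], [5], [6], [7]. Becker et al. [6] derive hardness from dense subgraph problems, and our Theorem 1(c) follows that idea.

**Parameterized approximation:** Under Gap-ETH, there is no parameterized approximation scheme for Max $k$-Coverage [8] or Densest $k$-Subgraph [9]. Bazgan et al. [10] give parameterized lower bounds for influence under deterministic thresholds. A scheme does exist for Max $k$-Vertex Cover [11]. Our Section V-D uses a locality principle in the spirit of Frick and Grohe [12]: a good group of seeds either avoids the rest of the optimum or reveals where part of it lies.

**Percolation:** Increasing edge probabilities slightly in order to merge large clusters is a standard method, used on finite graphs in [13], [14]. Splitting a cluster into edge-disjoint trees and applying the BK inequality follows Hutchcroft [15]. Combining one cluster with an independent sample of the rest of the graph is also a known device; see [14], [16]. We use these tools in a density-increment argument that needs neither expansion nor transitivity.

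## III. Preliminaries

### A. Influence Model

Let $G=(V,E)$ be undirected, with $n=|V|$ and a pool of promoters $V^p\subseteq V$. Piece $j\in[\ell]$ crosses edge $e$ with probability $p_j(e)$ in either direction. In the topic-aware model of [1], $p_j(e)=\mathbf t_j\cdot\mathbf p(e)$.

A cascade tests each undirected edge at most once. We may therefore declare each edge *open* for piece $j$ with probability $p_j(e)$, independently over edges and pieces. Piece $j$ reaches the open connected components, or *clusters*, of its promoters. For a given piece, $C(v)$ is the cluster of $v$, and $s\leftrightarrow v$ means $v\in C(s)$. We write
$$\tau_j(s,v)=\Pr[s\leftrightarrow v].$$

At *level* $\lambda\in(0,1]$, every probability $p$ is replaced by $p^{(\lambda)}=1-(1-p)^\lambda$. This scales all transmission rates by $\lambda$. Level 1 is the given network. We have $\lambda p\le p^{(\lambda)}\le p$, and probabilities 0 and 1 do not change. The symbol $\tau$ always refers to level 1.

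### B. Problem Definition

Each user $v$ has an *adoption rule* $g_v:2^{[\ell]}\to[0,1]$ with $g_v(\emptyset)=0$, computable in polynomial time. The logistic rule of [1] is $g_v(A)=f(|A|)$, where $f(0)=0$ and $f(i)=1/(1+e^{\alpha-\beta i})$ for $i\ge1$, with $\alpha,\beta>0$.

A *seed* is a pair $u=(s,j)\in V^p\times[\ell]$, and we put $\tau_u(v)=\tau_j(s,v)$. A *plan* $S$ is a list of seeds, with repetitions allowed. Its adoption utility at level $\lambda$ is
$$\sigma_\lambda(S)=\sum_{v\in V}\mathbb E\,g_v(\text{pieces that reach }v),\qquad \sigma=\sigma_1 .$$

**Definition 1.** *Given a* pattern *$(j_1,\dots,j_k)\in[\ell]^k$, choose a promoter $s_i\in V^p$ for each* slot *$i\in[k]$ so as to maximize $\sigma((s_1,j_1),\dots,(s_k,j_k))$. We write $\mathrm{OPT}_\lambda$ for the optimum at level $\lambda$, and $\mathrm{OPT}=\mathrm{OPT}_1$. The pattern is* simple *if its pieces are distinct.*

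The $\mathcal{OIPA}$ problem of [1] also optimizes over the at most $\ell^k$ patterns.

Let $\Lambda$ be the largest *reach* $\sum_v\tau_u(v)$ of a seed whose piece occurs in the pattern. Then $1\le\Lambda\le n$, and every plan for the pattern has utility at most $k\Lambda$.

### C. Tools

An event is *increasing* if opening more edges cannot destroy it. We use three inequalities for independent edges.

- **Harris [17].** Increasing events have nonnegative covariance. In particular, $\tau_j(a,c)\ge\tau_j(a,b)\tau_j(b,c)$.
- **BK [18].** The probability that increasing events $A$ and $B$ are certified by disjoint sets of open edges is at most $\Pr[A]\Pr[B]$.
- **Gladkov [19, Theorem 1.1].** $\Pr[a\leftrightarrow b\leftrightarrow c]^2\le 8\,\tau_j(a,b)\tau_j(b,c)\tau_j(a,c)$. This is trivial if two of the vertices coincide.

Every quantity that our algorithms evaluate is estimated by simulation, to an additive accuracy clear from the context. By Hoeffding's inequality, a logarithmic overhead makes all estimates accurate with probability $0.99$, and we assume that they are. A *test with thresholds* $a<b$ answers "small" if the value is at most $a$ and "large" if it is at least $b$. It may give either answer in between.

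The algorithms use $\Lambda$ only as an upper bound on reach, so an estimate in $[\Lambda,2\Lambda]$ can replace it. Rounding levels and probabilities to polynomially many bits changes all distributions negligibly.

## IV. Problem Analysis

### A. Properties of the Adoption Utility

**Example 1.** *Let $H$ be a graph with a proper vertex coloring by pieces. Create a promoter for each vertex and $M$ users for each edge. Join each promoter to the users of its edges, with probability 1 for the piece of its own color and 0 for the others.*

*A promoter given its own color reaches exactly itself and its neighbors. With any other piece it reaches only itself. If adoption needs two pieces, the utility essentially counts the edges of $H$ with both ends selected. It is therefore not submodular.*

The utility is nearly additive over groups of seeds with separate audiences. Define the *overlap* of two seeds, at level 1, by
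$$\iota(u,u')=\sum_v\Pr[v\text{ is reached from both }u\text{ and }u'].$$

**Lemma 1.** *For all plans $S,S'$ and all levels $\lambda$,*
$$|\sigma_\lambda(S\cup S')-\sigma_\lambda(S)-\sigma_\lambda(S')|\le2\sum_{u\in S,\,u'\in S'}\iota(u,u').$$

*Proof.* Let $A$ and $A'$ be the pieces that reach $v$ from $S$ and $S'$. The difference $g_v(A\cup A')-g_v(A)-g_v(A')$ is at most 2 in absolute value, and it vanishes unless both sets are nonempty. Lowering the level only lowers the probability of that event. □

### B. Hardness and Approximability

All instances below have probabilities 0 and 1, so the bounds also hold against $\mathrm{OPT}_{1-\delta}$. Let $F$ be any computable function.

**Theorem 1.**

*(a) Under Gap-ETH, for every $\varepsilon>0$ and every logistic curve, no $F(k)N^{o(k)}$-time algorithm approximates $\mathcal{OIPA}$ on directed networks within $1-1/e+\varepsilon$, even for $\ell=1$.*

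*(b) Unless $P=NP$, $\mathcal{OIPA}$ on undirected networks has no polynomial-time approximation scheme, even for $\ell=4$, $\alpha=2$ and $\beta=1$.*

*(c) Under Gap-ETH, if $\alpha$ and $\beta$ are part of the input, no $F(k)N^{O(1)}$-time algorithm approximates $\mathcal{OIPA}$ on undirected networks within any constant factor, even for $\ell=2$.*

*Proof.* (a) The same bound holds for Max $k$-Coverage [8, Corollary 2]. Create a promoter for each set and $M=\lceil 2k/\varepsilon\rceil$ users for each element, with one-way edges from sets to their elements. The utility divided by $f(1)$ equals $M$ times the coverage, plus at most $k$. A ratio of $1-1/e+\varepsilon$ would thus give $1-1/e+\varepsilon/2$ for coverage.

(b) Maximum Independent Set is APX-hard on cubic graphs [20]. Color a cubic graph $H$ with four colors and apply Example 1. Let $Z$ be the set of vertices given their own color, and $e(Z)$ the number of edges inside $Z$. The utility is
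$$M\big(3f(1)|Z|-(2f(1)-f(2))\,e(Z)\big)+O(k),$$
where $2f(1)-f(2)=2/(1+e)-1/2>0$.

The first term is monotone in $Z$, so we may extend $Z$ to size $k$. Take $M=\lceil1/\varepsilon\rceil$ and try every $k$. When $k$ is the independence number, a $(1-\varepsilon)$-approximation has $e(Z)=O(\varepsilon k)$. Deleting one end of each such edge leaves an independent set of size $(1-O(\varepsilon))k$.

(c) Under Gap-ETH, Densest $k$-Subgraph has no constant-factor approximation in time $F(k)N^{O(1)}$ [9]. Apply Example 1 to the bipartite double cover of $H$, with budget $2k$. Take $\beta=\lceil4\ln n\rceil$ and $\alpha=3\beta/2$, so that $f(1)\le n^{-2}$ and $f(2)\ge1/2$. The utility is $f(2)M\,e(Z)+O(k)$, and we take $M$ to be a large multiple of $k$.

A $k$-set of $H$ with $e^*$ edges gives $e(Z)=2e^*$. Conversely, $Z$ projects to at most $2k$ vertices of $H$ spanning at least $e(Z)/2$ edges, and some $k$ of them span a constant fraction of those edges. □

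## V. Approximation Algorithms

The algorithm has two tasks. Given a region containing the audience of a seed, it must reduce the candidate promoters to a few classes. Section V-A does this for a piece with one promoter, and Sections V-B and V-C do it in general. It must also find those regions, which is the subject of Section V-D.

Throughout, $\eta\le1/40$ is an accuracy parameter, and $O(\cdot)$ hides absolute constants. A *window* is an interval of levels in $[1/2,1]$. In Sections V-A to V-C we fix a piece $j$, write $\tau=\tau_j$, and consider a set $P\subseteq V^p$.

### A. Classes of Interchangeable Promoters

A *region* is a set $R\subseteq V$ with $|R|\le2\Lambda/\eta^3$. A promoter $s$ is *confined* to $R$ if
$$\mathrm{spill}(s):=\sum_{v\notin R}(\tau(s,v)-\eta)_+\le\eta\Lambda .$$

**Definition 2.** *A set $U\subseteq P$ is a* class *for $R$ at level $\lambda$ if the following holds. Take any plan of at most $k$ seeds that contains $(o,j)$, where $o\in U$ is confined to $R$. Replacing $o$ by a uniformly random member of $U$ lowers $\sigma_\lambda$ by at most $C_0k\eta\Lambda$ in expectation. Here $C_0$ is a sufficiently large absolute constant.*

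To analyze a replacement, fix the other seeds of the plan. Let $T$ be the other promoters of piece $j$, and let $A$ be the random set of other pieces that reach $v$. Put
$$w_v=\mathbb E[g_v(A\cup\{j\})-g_v(A)],\qquad w_v^0=g_v(\{j\}),\qquad \nu_v=|w_v-w_v^0| .$$
Since pieces are independent, the utility with promoter $s$ is a constant plus
$$\Gamma(s)=\sum_vw_v\Pr[v\leftrightarrow s,\ v\nleftrightarrow T].\tag{1}$$

We have $|w_v|\le1$ and $\nu_v\le2\Pr[A\ne\emptyset]$. Hence $\nu_v\le2$ and $\sum_v\nu_v\le2k\Lambda$, which gives
$$\sum_{v\notin R}\nu_v\tau(s,v)\le2\,\mathrm{spill}(s)+2k\eta\Lambda.\tag{2}$$

**Lemma 2.** *Restrict Definition 2 to plans that use piece $j$ once. In time $\mathrm{poly}(N/\eta)$ we can find $2^{\mathrm{poly}(1/\eta)}$ classes at level 1 that together contain every member of $P$ confined to $R$.*

*Proof.* Keep the promoters whose spill is small in a test with thresholds $\eta\Lambda$ and $2\eta\Lambda$. Here $T=\emptyset$, so by (2) each of them satisfies
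$$\Gamma(s)=\sum_{v\in R}w_v\tau(s,v)+\sum_{v\notin R}w^0_v\tau(s,v)\pm O(k\eta\Lambda).$$

The second sum lies in $[0,\Lambda]$ and does not depend on the plan. We group its values into $O(1/\eta)$ intervals of length $O(\eta\Lambda)$. It remains to group the profiles $(\tau(s,v))_{v\in R}$ into sets of $L_1$-diameter $O(\eta\Lambda)$. We may assume $R\neq\emptyset$.

Summing over clusters $K$, we have $\tau(s,v)=\mathbb E\sum_K\mathbf 1_K(s)\mathbf 1_K(v)$. Thus $\tau(s,v)=\langle\phi_s,\phi_v\rangle$ for some unit vectors $\phi_v$. The linear map
$$\phi\mapsto|R|^{-1/2}(\langle\phi,\phi_v\rangle)_{v\in R}$$
has squared singular values summing to 1. For $r=\eta^4$, at most $r^{-2}$ of its singular values exceed $r$. Its image of the unit ball is therefore covered by $(3/r)^{1/r^2}$ Euclidean balls of radius $2r$. Profiles in one ball are within $L_1$-distance $4r|R|\le8\eta\Lambda$.

Choose a maximal set of promoters with estimated pairwise distances above $9\eta\Lambda$, using accuracy $\eta\Lambda$. Each ball contains at most one of them. Assign each remaining promoter to a chosen one within estimated distance $9\eta\Lambda$. □

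### B. Finding a Cohesive Set

When a piece has several promoters, their cascades share edges, and profiles no longer determine (1). We handle this by finding a large set of promoters that has essentially one large cluster.

Fix a level and a nonempty set $Q\subseteq P$. The *mass* of $K\subseteq V$ is $x(K)=|K\cap Q|/|Q|$. A cluster is *$t$-heavy* if its mass is at least $t$. Let $H_t(v)$ be the increasing event that $C(v)$ is $t$-heavy, and let $Y_t$ be the total mass of the $t$-heavy clusters.

The sum $\sum_v\mathbb E\,x(C(v))$ is the average reach of $Q$ at this level. By Markov's inequality,
$$\sum_v\Pr[H_t(v)]\le\Lambda/t.\tag{3}$$

**Lemma 3.** *Let $t\ge3/|Q|$, and let $K$ be a $t$-heavy cluster. In polynomial time we can find edge-disjoint open trees that cover $K$, and a partition of $K\cap Q$ into* blocks *of mass in $[t,4t]$, one inside each tree.*

The proof is in the appendix.

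**Lemma 4.** *For $t\ge3/|Q|$, every user $v$ and every real $y$,*
$$\mathrm{Var}(Y_t)\le4t,\qquad \Pr[H_t(v),\,Y_t>y+4t]\le\Pr[H_t(v)]\Pr[Y_t>y].$$

*Proof.* Split all $t$-heavy clusters by Lemma 3. Each tree certifies $H_t$ for all of its vertices.

Draw $s,s'$ independently and uniformly from $Q$. They lie in a common block with probability at most $4t$. If they lie in different blocks, then $H_t(s)$ and $H_t(s')$ have disjoint certificates. BK gives $\mathbb EY_t^2\le(\mathbb EY_t)^2+4t$.

For the second bound, one tree containing $v$ certifies $H_t(v)$, and the other trees certify $Y_t>y$. Apply BK again. □

Let $\gamma\le1/400$ and $\rho=\gamma^6$. Define $b(\lambda)$ as the expected sum of $p_j(e)^{(\lambda)}$ over the edges $e$ that join two distinct $\rho$-heavy clusters at level $\lambda$.

**Lemma 5.** $\int_0^1b(\lambda)\,d\lambda\le1/\rho$.

*Proof.* Open each edge at an independent exponential time of rate $-\ln(1-p_j(e))$. Edges of probability 1 are open from the start. At time $\lambda$ we see the network at level $\lambda$.

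The rate of an edge is at least $p_j(e)^{(\lambda)}$. So the integral is at most the expected number of mergers between two $\rho$-heavy clusters. Each such merger lowers the number of heavy clusters by one. A new heavy cluster uses mass at least $\rho$ that was in no heavy cluster before. Hence at most $1/\rho$ heavy clusters are ever created, counting those present at the start. □

Define
$$c(Q)=\mathbb E\sum_Kx(K)^2,\qquad a_s=\Pr[H_\gamma(s)],\qquad\theta=\mathbb EY_\gamma .$$
Thus $c(Q)$ is the probability that two independent random members of $Q$ are connected, and it is nondecreasing in the level. Also, $\theta$ is the mean of $a_s$ over $Q$. We call $Q$ *cohesive* if $c(Q)\ge\theta^2-3\gamma$.

If $Q$ is not cohesive, one simulation can reveal a better connected subset. Let $\rho_0\le\rho$, and assume $|Q|\ge3/(\gamma^2\rho_0)$. Sample a configuration $\omega'$ of open edges, and split its $\rho$-heavy clusters into blocks by Lemma 3 with $t=\rho_0$.

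For each block $I$, let $I^*$ consist of the $\lceil\gamma^2|I|\rceil$ members with the largest $a_s$, estimated within $\gamma^2$. Let $c^*=\max_Ic(I^*)$, or $c^*=0$ if there are no blocks.

**Lemma 6.** $\theta\,\mathbb Ec^*\ge\theta^3-8\gamma^2-4\rho_0b(\lambda)/\gamma$.

*Proof.* Let $\omega$ be a configuration independent of $\omega'$. For a cluster $K$ of $\omega$, let $M(K)$ be the total mass of the blocks that meet $K$.

*Step 1: a heavy cluster meets blocks of little more than its own mass.* Fix $z\in Q$, and let $K$ be its cluster in $\omega$. Let $\omega^z$ agree with $\omega$ on the edges touching $K$, and with $\omega'$ elsewhere.

The event $C(z)=K_0$ depends only on the edges touching $K_0$. Hence $\omega^z$ has the same law as $\omega$, and $K$ is one of its clusters. Moreover, given $\omega^z$, the states in $\omega'$ of the edges touching $K$ are independent with their original probabilities.

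Suppose $K$ is $\gamma$-heavy, and let $X$ be the union of the other $\rho$-heavy clusters of $\omega^z$. Then $x(X)=Y_\rho(\omega^z)-x(K)$. Each of those clusters is connected in $\omega'$, so $X\cap Q$ is covered by blocks. The blocks that avoid $X$ therefore have total mass at most $Y_\rho(\omega')-x(X)$.

Now consider a block that meets both $X$ and $K$, and follow its tree from $X$ to $K$. Until the path enters $K$, it is open in $\omega^z$ and stays in $X$. The tree thus contains an $\omega'$-open edge between $X$ and $K$.

Let $J$ be the number of such edges. The trees are edge-disjoint, so
$$M(K)\le x(K)+Z_K,\qquad Z_K=\big(Y_\rho(\omega')-Y_\rho(\omega^z)\big)_++4\rho_0J .$$
Set $Z_K=0$ if $K$ is not $\gamma$-heavy.

The first term of $Z_K$ has mean at most $\mathbb E|Y_\rho-\mathbb EY_\rho|\le2\gamma^3$, by Lemma 4. Conditioning on $\omega^z$ shows that the second has mean at most $4\rho_0b(\lambda)$. A uniform $z\in Q$ selects each $\gamma$-heavy cluster with probability at least $\gamma$. Hence
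$$\mathbb E\sum_KZ_K\le2\gamma^2+4\rho_0b(\lambda)/\gamma.\tag{4}$$

*Step 2: some block is well connected.* Fix $\omega'$. For a block $I$, let $n_I$ be the expected number of $\gamma$-heavy clusters of $\omega$ that meet $I$. Let $\bar a_I$ be the mean of $a_s$ over $I^*$. By Cauchy–Schwarz,
$$\bar a_I^{\,2}=\Big(\mathbb E_\omega\sum_{K\ \gamma\text{-heavy}}\frac{|K\cap I^*|}{|I^*|}\Big)^2\le c(I^*)\,n_I\le c^*n_I .$$

Members of $I\setminus I^*$ have $a_s\le\bar a_I+2\gamma^2$, and $|I^*|\le2\gamma^2|I|$. So the mean of $a_s^2$ over $I$ is at most $\bar a_I^{\,2}+6\gamma^2$. Multiply by $x(I)$ and sum over blocks. Using Step 1 and $c^*\le1$,
$$\frac1{|Q|}\sum_{s\text{ in a block}}a_s^2-6\gamma^2\ \le\ c^*\,\mathbb E_\omega\!\!\sum_{K\ \gamma\text{-heavy}}\!\!M(K)\ \le\ c^*\theta+\mathbb E_\omega\sum_KZ_K .$$

Now average over $\omega'$. Each $s\in Q$ lies in a block with probability at least $a_s$. By Jensen's inequality, the first term on the left has mean at least $\theta^3$. The lemma follows from (4). □

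**Lemma 7.** *Given a nonempty $P$ and a window $W$, we can find a level in $W$ and a set $Q\subseteq P$ with $|Q|\ge(\gamma|W|)^{O(1/\gamma)}|P|$. Either $|Q|=1$, or $Q$ is cohesive at that level and $|Q|\ge3/\gamma$. The expected time is $(\gamma|W|)^{-O(1/\gamma)}N^{O(1)}$.*

*Proof.* Cut $W$ into $h=\lceil1/\gamma\rceil+1$ consecutive parts of length $\Delta=|W|/h$, and set $\rho_0=\gamma^{10}\Delta$. An *attempt* starts from $Q=P$ and runs for at most $h$ rounds. Round $i$ is as follows.

1. Draw $\lambda$ uniformly from the $i$th part. If $|Q|<3/(\gamma^2\rho_0)$, return $\lambda$ and one member of $Q$.
2. Test $\theta^2-c(Q)$ with thresholds $2\gamma$ and $3\gamma$. If it is small, return $\lambda$ and $Q$.
3. Otherwise sample $\omega'$, pick a uniformly random block $I$, and set $Q\leftarrow I^*$. Abort if there is no block.

Each round keeps at least a $\gamma^2\rho_0$ fraction of $Q$. So every output has the stated properties.

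By Lemma 5 and Markov's inequality, $b(\lambda)\le2/(\rho\Delta)$ with probability at least $1/2$. Suppose this holds and step 3 is reached. Then $\theta^2>c(Q)+2\gamma$, and Lemma 6 gives
$$\mathbb Ec^*\ge\theta^2-9\gamma^2/\theta\ge\theta^2-\gamma/2 .$$
Since $c^*\le1$, we have $c^*\ge\theta^2-\gamma>c(Q)+\gamma$ with probability at least $\gamma/2$.

There are at most $1/\rho_0$ blocks. So each round, with conditional probability at least $\gamma\rho_0/4$, either returns or raises $c$ by $\gamma$. Levels increase from round to round and $c\le1$, so $h$ such raises are impossible. An attempt therefore returns with probability at least $(\gamma\rho_0/4)^h$. We repeat attempts until one returns. □

### C. From Cohesive Sets to Classes

Set $\zeta=\eta^5$ and $\gamma=\zeta^8$. Write $A_s=H_\zeta(s)$, $B_v=H_{3\zeta}(v)$ and $Y=Y_\zeta$.

The next lemma says that, in a cohesive set, the large cluster is nearly unique and rarely exceeds its expected mass by much. The error is relative to $\Lambda$, even when most influence comes from rare, very large cascades.

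**Lemma 8.** *If $Q$ is cohesive and $|Q|\ge3/\gamma$, then*
$$\sum_v\mathbb E\Big[\mathbf 1_{B_v}\big((Y-\mathbb EY)_++Y-x(C(v))\big)\Big]\le4\zeta\Lambda .$$

*Proof.* Let $m$ be the largest cluster mass. We have $\sum_Kx(K)^2\le\gamma+mY_\gamma$. Cohesion and Lemma 4 give
$$\mathbb E(Y_\gamma-m)_+^2\le\mathbb E[Y_\gamma(Y_\gamma-m)]\le(\theta^2+4\gamma)-(c(Q)-\gamma)\le8\gamma .$$

Put $\kappa=\zeta^2$ and $\pi=12\gamma/\kappa^2\le\kappa$. Since $Y_\kappa\le Y_\gamma$, the Markov and Chebyshev inequalities give
$$\Pr[m<\theta-2\kappa]\le\pi,\qquad\Pr[Y_\kappa>\theta+\kappa]\le\pi .$$

Let $\mathcal E$ be the event that $m<\theta-2\kappa$ or $Y_\kappa>\theta+5\kappa$. Apply Harris to the first alternative and Lemma 4 to the second. This gives $\Pr[B_v\cap\mathcal E]\le2\pi\Pr[H_\kappa(v)]$. The integrand is at most 2, so by (3) the event $\mathcal E$ contributes at most $4\pi\Lambda/\kappa=48\zeta^2\Lambda\le\zeta\Lambda$.

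On $B_v\setminus\mathcal E$ we have $Y_\kappa-m\le7\kappa<\zeta$. So $C(v)$ is the only $\zeta$-heavy cluster, and $Y=x(C(v))$.

If this event is nonempty, then $3\zeta\le\theta+5\kappa$, so $\theta-2\kappa\ge\zeta$. It follows that $\mathbb EY\ge(\theta-2\kappa)(1-\pi)\ge\theta-3\kappa$. The integrand is therefore at most $8\kappa$ on $B_v\setminus\mathcal E$. By (3), this contributes at most $8\kappa\Lambda/(3\zeta)\le3\zeta\Lambda$. □

**Lemma 9.** *Suppose the rules are monotone. Given $P$, a region $R$ and a window $W$, we can partition $P$ into at most $(2/|W|)^{\mathrm{poly}(1/\eta)}\ln(en)$ classes, each at some level in $W$. The expected time is $(2/|W|)^{\mathrm{poly}(1/\eta)}N^{O(1)}$.*

*Proof.* It suffices to find one class containing a $(|W|/2)^{\mathrm{poly}(1/\eta)}$ fraction of $P$, remove it, and repeat. Apply Lemma 7. A singleton is a class, so assume that $Q$ is cohesive. All probabilities below refer to its level.

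*Construction.* For $s\in Q$, define
$$d(s)=\sum_v\Big(\Pr[A_s,B_v,v\nleftrightarrow s]+\mathrm{Cov}(A_s,B_v)\Big)+\sum_{v\in R}\Pr[v\leftrightarrow s,\neg B_v],$$
$$\mathrm{pub}(s)=\Pr[A_s]\sum_v\Pr[B_v],\qquad\mathrm{priv}(s)=\sum_vw_v^0\Pr[v\leftrightarrow s,\neg B_v].$$
None of these depends on the plan, and all terms of $d(s)$ are nonnegative by Harris.

Averaging over $s\in Q$ turns $\mathbf 1_{A_s}$ into $Y$, and $\mathbf 1_{v\leftrightarrow s}$ into $x(C(v))$. By Lemma 8, the mean of $d$ is at most $4\zeta\Lambda+3\zeta|R|\le10\eta^2\Lambda$. A test with thresholds $\eta\Lambda/2$ and $\eta\Lambda$ therefore keeps at least half of $Q$, all with $d(s)\le\eta\Lambda$.

For these promoters, $\mathrm{priv}(s)\le\Lambda$, and Harris gives
$$\mathrm{pub}(s)\le\sum_v\Pr[A_s,B_v]\le\Lambda+d(s)\le2\Lambda .$$
Divide them into $O(\eta^{-2})$ groups, in each of which both values vary by at most $\eta\Lambda$. Let $U$ be the largest group, so $|U|=\Omega(\eta^2)|Q|$.

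*Comparison function.* Fix a plan as in Definition 2. Monotonicity gives $0\le w_v\le1$. Put
$$\Gamma_0(s)=\Pr[A_s]\sum_vw_v\Pr[B_v,v\nleftrightarrow T]+\mathrm{priv}(s).$$
This function varies by at most $2\eta\Lambda$ on $U$.

Let $E_v=B_v\cap\{v\leftrightarrow T\}$, an increasing event. For every $s$,
$$\Pr[A_s,B_v,v\nleftrightarrow T]=\Pr[A_s]\Pr[B_v,v\nleftrightarrow T]+\mathrm{Cov}(A_s,B_v)-\mathrm{Cov}(A_s,E_v),\tag{5}$$
and both covariances are nonnegative.

*The promoter $o$ is not much better than $\Gamma_0$.* Split (1) according to $B_v$. The events $B_v$ and $v\leftrightarrow o$ together imply $A_o$. Dropping the last term of (5),
$$\Gamma(o)\le\Gamma_0(o)+\sum_v\mathrm{Cov}(A_o,B_v)+\sum_v\nu_v\Pr[v\leftrightarrow o,\neg B_v].$$
The covariances and the terms with $v\in R$ in the last sum total at most $2d(o)$. The remaining terms are bounded by (2), since $o$ is confined. Thus $\Gamma(o)\le\Gamma_0(o)+O(k\eta\Lambda)$.

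*A random member is not much worse than $\Gamma_0$.* Dropping the first covariance in (5) instead gives $\Gamma(s)\ge\Gamma_0(s)-\mathrm{err}(s)$, where
$$\begin{aligned}\mathrm{err}(s)=\sum_v\Big(&\Pr[A_s,B_v,v\nleftrightarrow s]+\mathrm{Cov}(A_s,E_v)\\&+\nu_v\Pr[v\leftrightarrow s,\neg B_v]+\Pr[v\leftrightarrow s,\neg B_v,v\leftrightarrow T]\Big).\end{aligned}$$

Average this over $s\in Q$. Since $E_v\subseteq B_v$, the first two terms total at most $4\zeta\Lambda$ by Lemma 8. The last two total at most
$$3\zeta\sum_v\big(\nu_v+\Pr[v\leftrightarrow T]\big)\le9k\zeta\Lambda .$$
As $\mathrm{err}\ge0$, its mean over $U$ is $O(k\zeta\Lambda/\eta^2)=O(k\eta\Lambda)$. The mean of $\Gamma$ over $U$ is therefore at least $\Gamma(o)-O(k\eta\Lambda)$. □

### D. Locating the Seeds

We now treat two cases together. In the *simple case*, the pattern is simple, we use Lemma 2, every level is read as 1, and we put $\delta=1/2$ in all time and probability bounds. In the *general case*, the rules are monotone and we use Lemma 9. In both cases, utilities do not decrease when we pass to a later level.

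Every window below has length at least $\delta/(k+1)^2$. Call a probability *fair* if it is at least $(\delta/\ln(en))^{\mathrm{poly}(k/\eta)}$.

A user $a$ is a *$q$-anchor* of a seed $u=(s,j)$ if $\tau_u(a)\ge q$. By Harris,
$$q\,\tau_u(v)\le\tau_j(a,v)\le\tau_u(v)/q\quad\text{for all }v.\tag{6}$$

The procedure **Step**$(a,j)$ returns a user $v$ with probability proportional to $\tau_j(a,v)$. It draws a uniform $v$ and a fresh cascade from $a$, and repeats until the cascade contains $v$. This takes at most $n$ draws in expectation. For a $q$-anchor $a$ and any $Z\subseteq V$, (6) gives
$$\Pr[\mathbf{Step}(a,j)\in Z]\ge\frac q\Lambda\sum_{v\in Z}\tau_j(a,v).\tag{7}$$
The procedure **Guess**$(a,j)$ returns $a$ or **Step**$(a,j)$, each with probability $1/2$.

Two seeds are *adjacent* if their overlap is at least $3\eta\Lambda$. A plan is *connected* if its seeds form a connected graph under adjacency. Define
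$$\mathrm{near}(u';a,j)=\max\Big\{\tau_{u'}(a),\ \frac1\Lambda\sum_v\tau_j(a,v)\,(\tau_{u'}(v)-\eta)_+\Big\}.$$

**Lemma 10.** *Let $a$ be a $q$-anchor of $u=(s,j)$.*

*(a) If $u'$ is adjacent to $u$, then $\mathrm{near}(u';a,j)\ge q\eta^2$.*

*(b) If $\mathrm{near}(u';a,j)\ge q'$ and $q'\le\eta$, then* **Guess**$(a,j)$ *returns a $q'$-anchor of $u'$ with probability at least $qq'/2$.*

*Proof.* (a) Let $u'=(s',j')$. If $j'=j$, Gladkov's inequality and Cauchy–Schwarz give
$$3\eta\Lambda\le\iota(u,u')\le\sqrt{8\tau_j(s,s')}\,\Lambda .$$
Hence $\tau_j(s,s')\ge\eta^2$, and $\tau_{u'}(a)\ge q\eta^2$ by (6).

If $j'\ne j$, then $\iota(u,u')=\sum_v\tau_u(v)\tau_{u'}(v)$. So $\sum_v\tau_u(v)(\tau_{u'}(v)-\eta)_+\ge2\eta\Lambda$, and (6) gives the claim.

(b) Either $a$ is itself a $q'$-anchor of $u'$, or $Z=\{v:\tau_{u'}(v)>\eta\}$ satisfies $\sum_{v\in Z}\tau_j(a,v)\ge q'\Lambda$. In the latter case, apply (7). □

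Put $q_t=(\eta^2/2)^t$. The procedure **Fill** receives a set $D$ of slots, a user $a_i$ and a pool $P_i\subseteq V^p$ for each $i\in D$, and a window $[\lambda,\lambda']$. It cuts the window into $k$ consecutive parts and does the following for each $i\in D$.

1. With probability $1/2$, set $R=\emptyset$. Otherwise draw $a'=\mathbf{Step}(a_i,j_i)$, and let $R$ be the users $v$ for which $\tau_{j_i}(a',v)$ is large in a test with thresholds $\eta^2/2$ and $\eta^2$. Reset $R=\emptyset$ if it is too large to be a region.
2. Compute the classes of $P_i$ for piece $j_i$ and region $R$, using the $i$th part of the window.
3. Choose a class uniformly, and give slot $i$ a uniformly random member of it.

Here and below, a run that faces an empty choice is abandoned.

**Lemma 11.** *Let $O$ be a plan for the slots $D$ with promoters in the pools. Suppose each $a_i$ is a $q_k$-anchor of the seed of $O$ in slot $i$. With fair probability,* **Fill** *returns a plan $S$ with $\sigma_{\lambda'}(S)\ge\sigma_\lambda(O)-O(k^2\eta\Lambda)$.*

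*Proof.* Consider the seed $u=(o,j_i)$ of $O$ in slot $i$. If $o$ is confined to $\emptyset$, step 1 finds a confining region with probability at least $1/2$.

Otherwise, $Z=\{v:\tau_u(v)>\eta\}$ satisfies $\sum_{v\in Z}\tau_u(v)>\eta\Lambda$. By (6) and (7), **Step** returns $a'\in Z$ with probability at least $q_k^2\eta$. Applying (6) to $a'$ then gives $Z\subseteq R$ and $|R|\le2\Lambda/\eta^3$. So $o$ is confined to $R$.

By Lemma 2 or Lemma 9, with fair probability every slot obtains a confining region and a class containing its promoter in $O$. Condition on these choices.

Replace the seeds of $O$ in the order of their slots, each at the level of its class. These levels are nondecreasing, so Definition 2 gives
$$\mathbb E\,\sigma_{\lambda'}(S)\ge\sigma_\lambda(O)-C_0k^2\eta\Lambda .$$
Since $0\le\sigma_{\lambda'}(S)\le k\Lambda$, the utility is at least its mean minus $k\eta\Lambda$ with probability at least $\eta$. □

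**Lemma 12.** *There is a procedure* **Connected** *that receives slots $D$, pools and a window $[\lambda,\lambda']$, and runs in expected time $(\ln(en)/\delta)^{\mathrm{poly}(k/\eta)}N^{O(1)}$. Suppose the pools admit a connected plan for $D$. With probability at least $1/2$, the procedure returns a plan $S$ from the pools such that*
$$\sigma_{\lambda'}(S)\ge\sigma_\lambda(O)-O(k^2\eta\Lambda)$$
*for every such connected plan $O$.*

*Proof.* Fix $i_0\in D$, and try every promoter in $P_{i_0}$ as the anchor $a_{i_0}$. While some slot of $D$ has no anchor, choose uniformly an anchored slot $i$ and an unanchored slot $i'$, and set $a_{i'}=\mathbf{Guess}(a_i,j_i)$. Then call **Fill**.

Let $O$ be the best connected plan, and consider the run that starts from its promoter in slot $i_0$. Suppose that after $t$ guesses all anchors are $q_t$-anchors for $O$. Some anchored seed is adjacent to an unanchored one. By Lemma 10, the next guess gives a $q_{t+1}$-anchor with probability at least $q_tq_{t+1}/(2k^2)$.

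By Lemma 11, the run therefore succeeds with fair probability. Repeat each start sufficiently often, and return the plan with the best estimated utility at level $\lambda'$. □

Algorithm 1 combines the connected parts of a plan. Let $\lambda_t=1-\delta+t\delta/(k+1)$.

**Algorithm 1** One trial

1. Start with no anchored slots. For $t=0,1,\dots$, while an unanchored slot remains, choose one of the following moves uniformly. All choices of slots are also uniform.
   - **Extend.** Choose an anchored slot $i$ and an unanchored slot $i'$. Set $a_{i'}=\mathbf{Guess}(a_i,j_i)$.
   - **Adopt.** Choose a nonempty set $D$ of unanchored slots. For $i'\in D$, let $P_{i'}$ contain the promoters $s$ for which $\mathrm{near}((s,j_{i'});a_i,j_i)$ is small for every anchored $i$, in a test with thresholds $q_{t+1}$ and $2q_{t+1}$. Run **Connected** on the window $[\lambda_t,\lambda_{t+1}]$, obtaining promoters $(s_i)_{i\in D}$. Set $a_i=s_i$ for all $i\in D$.
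   - **Probe.** Compute $D$ and $(s_i)_{i\in D}$ as in Adopt, without anchoring $D$. Choose $i\in D$ and an unanchored slot $i'\notin D$. Set $a_{i'}=\mathbf{Guess}(s_i,j_i)$.
2. Return **Fill** on all slots, with pools $V^p$ and window $[\lambda_k,1]$.

**Theorem 2.** *Let the network be undirected, and let $\varepsilon,\delta\in(0,1/2]$. For each pattern of length $k$, a randomized algorithm returns, with probability at least $2/3$, a plan $S$ with the following guarantees.*

*(a) If the pattern is simple, then $\sigma(S)\ge\mathrm{OPT}-\varepsilon\Lambda$ for arbitrary adoption rules. The time is $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$.*

*(b) If the rules are monotone, then $\sigma(S)\ge\mathrm{OPT}_{1-\delta}-\varepsilon\Lambda$ for any pattern. The time is $(1/\delta)^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$.*

*Proof.* We show that each move preserves the following invariant with fair probability.

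> Before move $t$, there is a plan $O$ for the pattern with $\sigma_{\lambda_t}(O)\ge\mathrm{OPT}_{\lambda_0}-t\cdot O(k^2\eta\Lambda)$, and each anchored slot holds a $q_t$-anchor of its seed in $O$.

It holds initially for an optimal plan.

Suppose first that some unanchored seed $u'$ of $O$ has $\mathrm{near}(u';a_i,j_i)\ge q_{t+1}$ for an anchored slot $i$. By Lemma 10(b), Extend preserves the invariant with fair probability.

Otherwise, every unanchored seed of $O$ passes the test that defines the pools. Since $2q_{t+1}=q_t\eta^2$, Lemma 10(a) shows that no seed passing this test is adjacent to an anchored seed of $O$.

Let $O_D$ be a connected component of the unanchored seeds of $O$, occupying the slots $D$. The trial chooses $D$ with probability at least $2^{-k}$. By Lemma 12, with probability at least $1/2$ it then obtains a plan $S_D$ from the pools with
$$\sigma_{\lambda_{t+1}}(S_D)\ge\sigma_{\lambda_t}(O_D)-O(k^2\eta\Lambda).$$
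There are two possibilities.

- Some seed of $S_D$ is adjacent to an unanchored seed of $O$ outside $D$. A promoter is a 1-anchor of its own seed. By Lemma 10, Probe gives the latter seed a $q_{t+1}$-anchor with fair probability.
- No such adjacency exists. Then neither $S_D$ nor $O_D$ has a seed adjacent to a seed of $O\setminus O_D$. Applying Lemma 1 twice,
$$\sigma_{\lambda_{t+1}}\big(S_D\cup(O\setminus O_D)\big)\ge\sigma_{\lambda_t}(O)-O(k^2\eta\Lambda).$$
So Adopt preserves the invariant, with $O_D$ replaced by $S_D$.

Each move anchors at least one slot, so there are at most $k$ moves. By Lemma 11, a trial returns a plan of utility at least $\mathrm{OPT}_{\lambda_0}-O(k^3\eta\Lambda)$ with fair probability.

Choose $\eta=\varepsilon/(Ck^3)$ for a large constant $C$. Run enough trials, and return the plan with the best estimated utility. The expected time is $(\ln(en)/\delta)^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$. Since $(\ln(en))^r\le r!\,en$ and $\delta\le1/2$, this is within the stated bounds. Stopping at a large constant multiple of the expected time adds only a small failure probability. □

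In (b), the time remains $2^{\mathrm{poly}(k/\varepsilon)}N^{O(1)}$ for $\delta=\min\{1/2,\,n^{-1/\mathrm{poly}(k/\varepsilon)}\}$, with a suitable polynomial. Since $\Lambda\le n$, the error is at most $\varepsilon n$ even for hard adoption thresholds. For logistic adoption it is multiplicative, as we now show.

**Corollary 1.** *Let the network be undirected, and suppose $g_v(A)\ge\mu>0$ for every user $v$ and every nonempty $A$. For logistic adoption, $\mu=1/(1+e^{\alpha-\beta})$. Let $\varepsilon,\delta,\xi\in(0,1/2]$ and $r=k/(\varepsilon\mu)$. Each of the following is achieved with probability at least $2/3$.*

*(a) For simple patterns: utility at least $(1-\varepsilon)\mathrm{OPT}$, in time $2^{\mathrm{poly}(r)}N^{O(1)}$.*

*(b) For monotone rules: utility at least $(1-\varepsilon)\mathrm{OPT}_{1-\delta}$, in time $(1/\delta)^{\mathrm{poly}(r)}N^{O(1)}$.*

*(c) For monotone rules, with the network given at level $\lambda\in[1/2,1]$: utility at least $(1-\varepsilon)\mathrm{OPT}_\lambda$ at that level, in time $(1/\xi)^{\mathrm{poly}(r)}N^{O(1)}$, for every $\lambda$ outside a set of measure at most $\xi$.*

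*Parts (b) and (c) extend to $\mathcal{OIPA}$, where the pattern is free, at an extra factor $\ell^k$ in time.*

*Proof.* Any plan containing a seed of reach at least $\Lambda/2$ has utility at least $\mu\Lambda/2$. Run Theorem 2 with error $\varepsilon'=\varepsilon\mu/8$, and compare its output with such a plan, using estimates accurate to $\varepsilon'\Lambda/2$.

The selected plan $S$ has $\sigma(S)\ge\mu\Lambda/4$. It falls short of the benchmark by at most $2\varepsilon'\Lambda\le\varepsilon\sigma(S)$. This proves (a) and (b).

For (c), the function $\Phi(\lambda)=\ln\mathrm{OPT}_\lambda$ is nondecreasing, with values in $[\ln\mu,\ln n]$. For $\delta<1/2$,
$$\int_{1/2}^1\big(\Phi(\lambda)-\Phi((1-\delta)\lambda)\big)\,d\lambda\le\int_{1/2}^1\big(\Phi(\lambda)-\Phi(\lambda-\delta)\big)\,d\lambda\le\delta\ln(n/\mu).$$
Take $\delta=\varepsilon\xi/(2\ln(en/\mu))$. Outside a set of measure at most $\xi$, we have $\mathrm{OPT}_{(1-\delta)\lambda}\ge e^{-\varepsilon/2}\mathrm{OPT}_\lambda$. Apply (b) at level $\lambda$ with error $\varepsilon/2$, and absorb the powers of $\ln n$ as in Theorem 2.

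For a free pattern, run the algorithm on every pattern and keep the best estimated plan. The optimum over all patterns is also nondecreasing in $\lambda$, so the proof of (c) applies unchanged. □

## VI. Conclusion & Future Work

On undirected networks, multifaceted influence admits a parameterized approximation scheme although its objective is not submodular. With one promoter per piece, the scheme competes with the true optimum. With several promoters per piece and monotone rules, it competes with the optimum at slightly lower rates. For each fixed logistic curve the guarantees are $(1-\varepsilon)$ ratios, which directed networks do not allow under Gap-ETH.

Three questions remain. The slack $\delta$ is needed only to choose a level at which $b(\lambda)$ is moderate, and a version of Lemma 7 at a prescribed level would remove it. The exponent $\mathrm{poly}(k/\varepsilon)$ might be reduced to near-linear in $k$. Finally, Equation (1) relies on independence between pieces, so the interdependent spreading raised in [1] requires a further idea.

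## VII. Appendix

**Proof of Lemma 3.** Let $L=\lceil t|Q|\rceil$. Root an open spanning tree of $K$, and regard all members of $K\cap Q$ as unassigned.

While more than $3L$ members are unassigned, take a deepest vertex $y$ whose subtree contains at least $L$ of them. Consider as items the vertex $y$ itself and the subtrees of its children. Each item contains at most $L$ unassigned members. Collect items until they contain at least $L$, and hence fewer than $2L$, unassigned members.

These members form a block. Its tree consists of $y$, the collected subtrees, and their edges to $y$. Mark the members as assigned, and delete the collected subtrees while keeping $y$.

When the loop stops, the remaining tree has between $L$ and $3L$ unassigned members, which form the last block. The trees are edge-disjoint and cover $K$. Every block has mass between $t$ and $3L/|Q|\le3t+3/|Q|\le4t$. □
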